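# SOFT ASSIGNMENTS CAN BEAT EVERY PERMUTATION BY MORE THAN A FACTOR OF TWO: A COUNTEREXAMPLE TO LOVÁSZ'S CUT-DISTANCE CONJECTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous methods for quadratic assignment and graph matching optimize a doubly stochastic matrix and then decode it into a permutation. How much must decoding lose when the soft assignment is far from integral? For graph alignment in the cut norm, Lovász conjectured that the best permutation is always within a factor of two of the best soft assignment. We disprove this conjecture. For every $\rho<175/87\approx 2.011$ and all sufficiently large $n$, there are simple graphs on $n$ vertices for which every permutation costs more than $\rho$ times an explicit soft assignment. The construction uses a chain of sparse random links. A cut can exploit every link under any permutation, but only half of their total value under the soft assignment. A frustrated sign pattern then subtracts the same amount from both values, which raises their ratio above two. The gap persists under Sinkhorn reparameterization with any number of normalization cycles, and no decoder can remove it.

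## 1 INTRODUCTION

Many solvers for the quadratic assignment problem (QAP) search over soft assignments and recover a permutation by rounding. A recent example is Sinkhorn-Reparameterized Primal-Dual Optimization, or SRPD (Anonymous, 2026), which is applied to QAP benchmarks and to graph isomorphism. Its analysis bounds the decoding loss by a multiple of $n$ times the integrality violation. Such a bound is informative near a permutation. It does not say what a good but thoroughly fractional assignment implies about the discrete problem.

For graph alignment, this question has a long-standing conjectured answer. Let $G$ and $H$ be graphs on $n$ vertices. Write $\hat\delta_\square(G,H)$ for the least cut-norm discrepancy achieved by a permutation, and $\delta_\square(G,H)$ for the least discrepancy achieved by a soft assignment. The second quantity is the cut distance of graph limit theory.

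**Conjecture** (Lovász, 2009, Conjecture 4.1; Lovász, 2012, Conjecture 9.28). *Any two simple graphs on the same number of vertices satisfy $\hat\delta_\square(G,H)\le 2\,\delta_\square(G,H)$.*

Breitung et al. (2026) recently showed that the factor cannot be smaller than two, and left the conjecture open. We show that it is false.

The contributions are the following.

- **A counterexample.** The ratio $\hat\delta_\square/\delta_\square$ exceeds $2.01$ for suitable simple graphs of every sufficiently large order (Theorem 4.5).
- **The source of the excess.** For soft assignments that are uniform on the cells of a partition, greedy decoding loses at most a factor of three. It can lose more than two only if the cell densities of the graphs differ (Proposition 4.1). The counterexample is of this kind.
- **A limit on recovery.** For this objective, no decoder of finite-Sinkhorn outputs has a factor-two guarantee, whatever its running time (Corollary 4.6).

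## 2 RELATED WORK

### 2.1 Continuous Relaxation and Rounding

Frank–Wolfe and path-following methods for graph matching optimize over the Birkhoff polytope (Vogelstein et al., 2015; Zaslavskiy et al., 2009). SRPD parameterizes soft assignments by finitely many Sinkhorn cycles and decodes them greedily. Haqi & Oveis Gharan (2026) study a related rounding problem, in which a perfect matching must respect every cut of a fractional one, and obtain polylogarithmic factors.

### 2.2 Integral and Fractional Graph Distances

Borgs et al. (2008, Theorem 2.3) proved $\delta_\square\le\hat\delta_\square\le32\,\delta_\square^{1/67}$. For the analogous edit distances, Pikhurko (2010) proved that the ratio is at most three and can exceed one. Breitung et al. (2026) improve the nonlinear upper bound for the cut distance. They also give graphs on 145 vertices with unnormalized integral distance $8$ and fractional distance at most $4$. This is the closest earlier result.

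Two devices below come from that line of work: marker vertices that confine good bijections to prescribed cells, and an overlay that spreads mass uniformly within cells. The frustrated sign pattern is a weighted form of the one used by Clauser et al. (1969). We also use the Gaussian inequality of Pólya (1949).

## 3 A LAYERED CONSTRUCTION

We first reduce the problem to the design of a signed, two-colored graph, and then describe a random graph of that kind. Throughout, $\operatorname{avg}$ and $\operatorname{sd}$ denote the mean and standard deviation under the uniform distribution on a finite set.

### 3.1 Cut Objective and Soft Assignments

Let $A,B$ be the adjacency matrices of $G,H$. Let $\mathcal P_n$ be the permutation matrices and $\mathcal B_n$ the doubly stochastic matrices. Define

$$
f_\square(X):=\max_{y,y'\in[0,1]^{n\times n}}\Big|\sum_{i,u,j,v}X_{iu}X_{jv}\,y_{iu}\,y'_{jv}\,(A_{ij}-B_{uv})\Big|. \tag{1}
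$$

We call $y$ and $y'$ *tests*. Each pair of tests gives a quadratic assignment objective in $X$, and $f_\square$ is their worst case. By bilinearity, the maximum is attained at $0/1$ tests.

For a permutation matrix, $f_\square(P)=\|A-PBP^\top\|_\square$, where $\|M\|_\square:=\max_{S,T}|\sum_{i\in S,j\in T}M_{ij}|$. The two distances of Borgs et al. (2008, Section 2.3) are

$$
\hat\delta_\square(G,H)=n^{-2}\min_{P\in\mathcal P_n}f_\square(P),\qquad
\delta_\square(G,H)=n^{-2}\min_{X\in\mathcal B_n}f_\square(X).
$$

Given a partition of the vertices into *cells*, the *cell-uniform* assignment has $X_{iu}=1/|C|$ when $i$ and $u$ lie in the same cell $C$, and $X_{iu}=0$ otherwise. A permutation is *cell-preserving* if it maps every cell to itself.

### 3.2 Wirings and Profiles

Let $V_0$ be a finite set partitioned into cells. A *wiring* is a list of edges on $V_0$, each with a sign $\varepsilon_e\in\{\pm1\}$ and a color $\chi(e)\in\{G,H\}$. It is *simple* if no edge has both ends in one cell and no two edges join the same pair of cells.

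A *profile* is a pair $p=(p^G,p^H)$ of vectors in $[0,1]^{V_0}$. The wiring defines the bilinear form

$$
\mathcal E(p,p'):=\sum_{e=vw}\varepsilon_e\Big(p_v^{\chi(e)}\,p_w'^{\,\chi(e)}+p_v'^{\,\chi(e)}\,p_w^{\chi(e)}\Big). \tag{2}
$$

Two kinds of profile arise from tests.

- A profile is *soft* if, for each cell $C$, some matrix in $[0,1]^{C\times C}$ has row means $p^G|_C$ and column means $p^H|_C$.
- For a cell-preserving permutation $\sigma$, a *$\sigma$-profile* is a pair $(\mathbf 1_S,\mathbf 1_{\sigma(S)})$ with $S\subseteq V_0$.

Put

$$
v_{\rm soft}:=\max_{p,p'\text{ soft}}|\mathcal E(p,p')|,\qquad
v_{\rm perm}:=\min_\sigma\ \max_{\sigma\text{-profiles }p,p'}|\mathcal E(p,p')|.
$$

**Lemma 3.1 (Realization by simple graphs).** *For every simple wiring and all sufficiently large $n$, there are simple graphs $G,H$ on $n$ vertices and a cell-uniform $X\in\mathcal B_n$ such that*

$$
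f_\square(X)=v_{\rm soft},\qquad \min_{P\in\mathcal P_n}f_\square(P)=v_{\rm perm}.
$$

*The cells of $X$ are those of the wiring, together with singletons.*

### 3.3 Layers and Links

The parameters are positive integers $k,N,R,m$, with $N$ even and $m$ divisible by $40N$. Set $\Lambda:=mR^{k+1}$.

**Layers.** The set $V_0$ consists of layers $L_0,\dots,L_k$ and a reference set $O$.

- Layer $L_\ell$ has $mR^\ell$ vertices, in cells of size $N$. One fifth of its cells form the *signal part* $Q_\ell$. The others form the *relay part* $W_\ell$.
- The set $O$ consists of $m$ singleton cells.

Fix signs $\omega_v\in\{\pm1\}$ that sum to zero on each signal cell and on $O$.

The *input color* of $L_\ell$ is $G$ for even $\ell$ and $H$ for odd $\ell$. Its *output color* is the other one. Thus the output color of a layer is the input color of the next. On each layer, we write $p^{\rm in}$ and $p^{\rm out}$ for the corresponding components of a profile.

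**Relay links.** For $1\le\ell\le k$, let $d_\ell:=\lceil4\pi\Lambda^2/|W_\ell|^2\rceil$. Each $w\in W_\ell$ draws independent uniform vertices $a_{w1},b_{w1},\dots,a_{wd_\ell},b_{wd_\ell}$ from $L_{\ell-1}$. It is joined to each $a_{wr}$ by a positive edge and to each $b_{wr}$ by a negative edge. A vector $x\in[0,1]^{L_{\ell-1}}$ then induces the field

$$
\phi_w(x):=\frac1{\sqrt{2d_\ell}}\sum_{r=1}^{d_\ell}\big(x_{a_{wr}}-x_{b_{wr}}\big). \tag{3}
$$

**Product links.** A *product link of size $M$* between sets $U$ and $U'$, possibly equal, consists of $M$ independent uniform pairs $(v,w)\in U\times U'$. Each pair is an edge of sign $\omega_v\omega_w$. In a *negated* product link, the sign is $-\omega_v\omega_w$.

### 3.4 Overall Construction

All random choices in Algorithm 1 are independent.

> **Algorithm 1** Construction of the counterexample
>
> **Require:** parameters $k,N,R,m$.
> 1. For $\ell=1,\dots,k$, add the following in the input color of $L_\ell$:
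>    - the relay link from $L_{\ell-1}$ to $W_\ell$;
>    - a product link of size $\Lambda/5$ between $Q_\ell$ and itself;
>    - a product link of size $\Lambda/5$ between $Q_\ell$ and $O$.
> 2. Add a negated product link of size $k\Lambda/40$ and color $G$ between $O$ and itself.
> 3. Delete every edge that has both ends in one cell or joins the same pair of cells as another edge.
> 4. **Return** the graphs given by Lemma 3.1.

## 4 THEORETICAL ANALYSIS

Section 4.1 identifies what any cell-uniform counterexample needs. Section 4.2 reduces the random wiring to a scalar inequality, and Section 4.3 gives the separation. All proofs are in Appendix A.

### 4.1 The Factor-Two Barrier

**Proposition 4.1 (Cell-uniform recovery).** *Let $X$ be cell-uniform, and put $\bar A=XAX$ and $\bar B=XBX$. Every cell-preserving permutation $P$ satisfies*

$$
f_\square(P)\le2f_\square(X)+\|\bar A-\bar B\|_\square\le3f_\square(X).
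$$

*This includes the output of the greedy decoder, which repeatedly matches the row and column of a largest remaining entry of $X$.*

To pass two, the cell averages must therefore differ. The difficulty is that a test will normally use this difference to increase the soft objective. In Algorithm 1, the difference comes from the negated link on $O$, up to lower-order terms. The other links ensure that a test cannot profit from it without a compensating loss.

### 4.2 Uniform Estimates and the Layer Inequality

For a cell $C\subseteq W_\ell$, let $D_C(x)$ be the Wasserstein-1 distance between the empirical distribution of $(\phi_w(x))_{w\in C}$ and $\mathcal N(0,\operatorname{sd}(x)^2)$. Tests are chosen after the graphs, so we need estimates that hold for all vectors at once.

**Lemma 4.2 (Uniform approximation).** *For every $k\ge1$ and $\eta\in(0,1)$, there are parameters $N,R,m$ with $R^2\ge1/\eta$, and an outcome of steps 1 and 2, with the following properties.*

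*(a) For every $1\le\ell\le k$ and every $x\in[0,1]^{L_{\ell-1}}$, the average of $D_C(x)$ over the cells $C\subseteq W_\ell$ is at most $\eta$.*

*(b) For every product link, of size $M$ between $U$ and $U'$, and all $x\in[0,1]^U$ and $x'\in[0,1]^{U'}$,*

$$
\Big|\frac1M\sum_{(v,w)}\omega_v\omega_wx_vx'_w-\operatorname{avg}_U(\omega x)\operatorname{avg}_{U'}(\omega x')\Big|\le\eta,
$$

*where the sum runs over the sampled pairs.*

*(c) Step 3 deletes at most $\eta\Lambda$ edges.*

Let $\Phi$ be the standard normal distribution function. Put $J(q):=\exp(-\Phi^{-1}(q)^2/2)$, with $J(0)=J(1)=0$. We summarize a soft profile or a $\sigma$-profile by

$$
\begin{aligned}
\alpha_\ell&:=2\operatorname{avg}_{Q_\ell}(\omega p^{\rm in}), & \xi&:=2\operatorname{avg}_O(\omega p^G),\\
t_\ell&:=2\operatorname{sd}(p^{\rm out}|_{L_\ell}), & s_\ell&:=\operatorname{avg}_{W_\ell}J(p^{\rm out}).
\end{aligned}\tag{4}
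$$

Here $\alpha_\ell,\xi\in[-1,1]$ and $s_\ell,t_\ell\in[0,1]$. On $O$ we have $p^G=p^H$, because its cells are singletons.

The number $t_\ell$ measures the strength of the field that layer $\ell$ sends onward. Under a soft profile, $s_\ell$ bounds how well the layer can align with the field it receives. It cannot do both well.

**Lemma 4.3 (Input–output trade-off).** *Every soft profile satisfies*

$$
t_\ell^2\le1-\tfrac15|\alpha_\ell|-\tfrac45s_\ell^{4/3}.
$$

The next inequality turns this local constraint into a bound for the whole chain.

**Lemma 4.4 (Layer inequality).** *Let $3/40\le h\le1/10$, and define*

$$
\Psi_h(t):=\max\Big\{t-\frac{1-h}2,\ \frac38t^2\Big\}.
$$

*If $a,s,t,r\in[0,1]$ and $r^2\le1-\frac15a-\frac45s^{4/3}$, then*

$$
ts+ha\le\frac{1+h}2+\Psi_h(t)-\Psi_h(r). \tag{5}
$$

### 4.3 Separation and Consequences for Decoding

**Theorem 4.5 (Lovász's conjecture is false).** *For every $\rho<175/87$ and all sufficiently large $n$, there are simple graphs $G,H$ on $n$ vertices with*

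$$
\hat\delta_\square(G,H)>\rho\,\delta_\square(G,H).
$$

*More precisely, after step 3, the wiring from Lemma 4.2 satisfies*

$$
\frac{v_{\rm perm}}{k\Lambda}\ge\frac{175}{80}-\mathcal O(\eta),\qquad
\frac{v_{\rm soft}}{k\Lambda}\le\frac{87}{80}+\frac2k+\mathcal O(\eta), \tag{6}
$$

*with absolute implied constants.*

Without the negated link, the same argument gives the leading terms $176/80$ and $88/80$, whose ratio is exactly two. The negated link subtracts $1/80$ from each.

Let $\mathcal S_K(Z)$ be the finite Sinkhorn map of Anonymous (2026), obtained by applying $K$ row–column normalization cycles to the entrywise exponential of $Z$. Let $G[N]$ be the graph obtained by replacing each vertex of $G$ with $N$ nonadjacent copies.

**Corollary 4.6 (No factor-two decoder).** *For every $0<\rho<175/87$, there are simple graphs $G,H$ of equal order, a finite matrix $Z$ and an integer $N$ with the following properties.*

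*(a) For every $K\ge1$, the matrix $\mathcal S_K(Z)$ is doubly stochastic, and every permutation $P$ satisfies $f_\square(P)>\rho f_\square(\mathcal S_K(Z))$.*

*(b) The blow-ups satisfy $\hat\delta_\square(G,H)>\rho\,\hat\delta_\square(G[N],H[N])$.*

Part (a) holds with zero marginal residual, so the loss is not caused by truncating Sinkhorn normalization. Because it concerns every permutation, it also applies after trajectory harvesting or local search.

## 5 CONCLUSION

A soft alignment of two simple graphs can be more than twice as good as every permutation in the cut norm. This refutes Lovász's conjecture and rules out a factor-two recovery guarantee for that objective. For cell-uniform assignments, the worst-case loss of the best decoder lies between $175/87$ and $3$.

We have not determined the optimal factor, and the graphs constructed here are very large. The result concerns the worst-case objective (1). It makes no claim about the performance of SRPD on a single Koopmans–Beckmann objective.

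## AI USE STATEMENT

This paper was written by an AI system. No proof relies on computer calculation.

## A PROOFS FOR THE THEORETICAL RESULTS

Appendices A.1 and A.2 treat realization and cell-uniform recovery. Appendices A.3–A.5 prove the lemmas of Section 4.2. Appendix A.6 evaluates the links, and Appendices A.7 and A.8 prove the main theorem and its corollary.

### A.1 Realization by Simple Graphs

*Proof of Lemma 3.1.* Let $E^G$ and $E^H$ be the symmetric signed adjacency matrices of the two colors. Define a symmetric $0/1$ matrix $\Gamma$ on $V_0$ that is constant on each pair of cells. Its value is $1$ if the pair carries a negative $G$-edge or a positive $H$-edge, and $0$ otherwise. Set

$$
A_0:=\Gamma+E^G,\qquad B_0:=\Gamma-E^H.
$$

Since the wiring is simple, both are symmetric $0/1$ matrices with zero diagonal.

**Markers.** Enumerate the cells as $C_1,\dots,C_q$, and choose an integer $T>v_{\rm perm}+|V_0|+1$. Add marker sets $M_0,\dots,M_q$, with $|M_0|=(q+1)T$ and $|M_a|=T$ for $a\ge1$. In both graphs:

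- join $C_a$ completely to $M_1\cup\dots\cup M_a$;
- join distinct vertices of $M_a$ and $M_b$ exactly when $a+b\le q$, where $0\le a,b\le q$.

Add isolated vertices to reach order $n$.

In either graph, each degree lies in $[\lambda T-1,\lambda T+|V_0|]$. Here $\lambda=0$ for the added isolated vertices, $\lambda=a$ on $C_a$, and $\lambda=2q+1-a$ on $M_a$. These values of $\lambda$ are distinct.

**Permutations.** Suppose a permutation moves a vertex $i$ out of its set in this list. The rectangle $\{i\}\times[n]$ detects the difference of degrees, so the cut norm is at least $T-|V_0|-1>v_{\rm perm}$.

Now let $\sigma$ preserve all these sets. The marker edges and $\Gamma$ cancel. Hence

$$
A_{ij}-B_{\sigma(i)\sigma(j)}=E^G_{ij}+E^H_{\sigma(i)\sigma(j)}
$$

on $V_0\times V_0$, and the difference vanishes elsewhere. Its sum over a rectangle is $\mathcal E(p,p')$ for the corresponding $\sigma$-profiles. Therefore $\min_Pf_\square(P)=v_{\rm perm}$.

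**The soft assignment.** Let $X$ be uniform on each $C_a$ and the identity outside $V_0$. Whenever $X_{iu}X_{jv}>0$, we have $A_{ij}-B_{uv}=E^G_{ij}+E^H_{uv}$, with both matrices extended by zero. The sum in (1) is therefore $\mathcal E(p,p')$, where

$$
p^G_i=\sum_uX_{iu}y_{iu},\qquad p^H_u=\sum_iX_{iu}y_{iu},
$$

and likewise for $p'$. These are exactly the soft profiles. □

### A.2 Cell-Uniform Recovery

*Proof of Proposition 4.1.* In (1), tests that depend only on their first index give $\|A-\bar B\|_\square\le f_\square(X)$. Tests that depend only on their second index give $\|\bar A-B\|_\square\le f_\square(X)$.

The cut norm is also the maximum of $|x^\top Mx'|$ over $x,x'\in[0,1]^n$, and $X$ maps this cube into itself. Since $\bar A-\bar B=X(A-\bar B)X$, we obtain $\|\bar A-\bar B\|_\square\le f_\square(X)$.

A cell-preserving $P$ satisfies $P\bar AP^\top=\bar A$, so

$$
A-PBP^\top=(A-\bar B)+P(\bar A-B)P^\top-(\bar A-\bar B).
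$$

The triangle inequality gives both bounds.

Finally, as long as the greedy decoder selects positive entries, each cell retains equally many rows and columns. A positive entry therefore remains until the matching is complete, and the output is cell-preserving. □

### A.3 Uniform Approximation

We use two standard results besides Hoeffding's inequality.

- **Mean central limit theorem** (Goldstein, 2010). Let $Y_1,\dots,Y_d$ be i.i.d. and centered, with variance $\nu>0$. The law of $\sum_rY_r/\sqrt{d\nu}$ is within Wasserstein-1 distance $\mathbb E|Y_1|^3/(\nu^{3/2}\sqrt d)$ of $\mathcal N(0,1)$.
- **Sub-Gaussian concentration** (Vershynin, 2018, Section 2.6). An average of $q$ independent variables with sub-Gaussian norms at most $b$ deviates from its mean by more than $z$ with probability at most $2e^{-c_0qz^2}$, where $c_0>0$ depends only on $b$.

*Proof of Lemma 4.2.* We choose $N$ first, then $R$, and finally let $m\to\infty$. Since $\Lambda/|W_\ell|=\frac54R^{k+1-\ell}$, the numbers $d_\ell$ do not depend on $m$, and

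$$
R^2\le 4\pi\Lambda^2/|W_\ell|^2\le d_\ell\le21R^{2k}. \tag{7}
$$

**(a)** Fix $\ell$ and $x$, and write $d=d_\ell$. The fields $\phi_w(x)$ are i.i.d. and centered, with variance $\operatorname{sd}(x)^2$. Hoeffding's inequality gives

$$
\Pr(|\phi_w(x)|>z)\le2e^{-2z^2}. \tag{8}
$$

The differences in (3) are bounded by one, so their third absolute moment is at most their variance. After rescaling, the mean central limit theorem places the law of $\phi_w(x)$ within $d^{-1/2}$ of $\mathcal N(0,\operatorname{sd}(x)^2)$. This is trivially true also when $\operatorname{sd}(x)=0$.

Let $F$ be the distribution function of $\phi_w(x)$, and $F_C$ its empirical version on a cell. By (8),

$$
\mathbb E\int|F_C-F|\le N^{-1/2}\int\sqrt{F(1-F)}=\mathcal O(N^{-1/2}),
$$

with an absolute constant. The integral $\int|F_C-F|$ is the Wasserstein-1 distance between these two laws. Thus $\mathbb ED_C(x)\le\eta/3$ once $N$ and $R$ are large enough in terms of $\eta$. Fix such an even $N$.

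The variables $D_C(x)$ are independent, and $0\le D_C(x)\le1+\operatorname{avg}_{w\in C}|\phi_w(x)|$. By (8), their sub-Gaussian norms are bounded by an absolute constant. Hence

$$
\Pr\big(\operatorname{avg}_CD_C(x)>2\eta/3\big)\le2\exp(-c_0\eta^2|W_\ell|/N).
$$

Changing $x$ by $z$ in the maximum norm changes each field by at most $\sqrt{2d}\,z$, and $\operatorname{sd}(x)$ by at most $z$. So $D_C$ is $3\sqrt d$-Lipschitz. Take an $\eta/(9\sqrt d)$-net of the cube with at most $(10\sqrt d/\eta)^{|L_{\ell-1}|}$ points. Since $|W_\ell|=\frac45R|L_{\ell-1}|$, property (a) fails for this $\ell$ with probability at most

$$
2\exp\Big(|L_{\ell-1}|\Big[\log\frac{10\sqrt d}{\eta}-\frac{4c_0\eta^2R}{5N}\Big]\Big).
$$

By (7), the first term in brackets grows only logarithmically in $R$. For large $R$, the bracket is therefore at most $-1$ for every $\ell$. The failure probability then tends to zero as $m\to\infty$.

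**(b)** The expression inside the absolute value is bilinear in $(x,x')$, so it suffices to consider $0/1$ vectors. Hoeffding's inequality and a union bound give failure probability at most $2^{|U|+|U'|+1}e^{-\eta^2M/2}$. Every product link has $|U|+|U'|\le2\Lambda/R$ and $M\ge\Lambda/40$. For large $R$, this probability also tends to zero as $m\to\infty$.

**(c)** Keep $k,N,R$ fixed; the implied constants in this step may depend on them. Edges from different links never join the same pair of cells.

A relay link has no edge inside a cell. It has $\mathcal O(m)$ pairs of edges whose ends in $W_\ell$ share a cell. For each such pair, the other ends share a cell with probability $\mathcal O(1/m)$.

A product link has $\mathcal O(m)$ edges. Each lies inside a cell with probability $\mathcal O(1/m)$, and any two join the same pair of cells with probability $\mathcal O(1/m^2)$.

The expected number of deleted edges is thus $\mathcal O(1)$. By Markov's inequality, (c) holds with probability tending to one. For large $m$, some outcome satisfies (a)–(c) simultaneously. □

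### A.4 The Input–Output Trade-off

*Proof of Lemma 4.3.* Transposing if necessary, let the matrix $y$ of each cell have row means $p^{\rm in}$ and column means $p^{\rm out}$.

**Signal cells.** Consider a column $u$ with mean $q=p^{\rm out}_u$. Half of the signs in the cell are positive, so

$$
\Big|\frac2N\sum_i\omega_iy_{iu}\Big|\le2\min\{q,1-q\}\le1-(2q-1)^2.
$$

The quantity inside the absolute value averages to $\alpha_\ell$ over $u\in Q_\ell$. Hence

$$
\operatorname{avg}_{Q_\ell}(2p^{\rm out}-1)^2\le1-|\alpha_\ell|. \tag{9}
$$

**Relay cells.** The standard Gaussian measure of the square $[-z,z]^2$ is at most that of the centered disk of equal area. This is Pólya's inequality,

$$
(2\Phi(z)-1)^2\le1-e^{-2z^2/\pi}.
$$

It gives $(2q-1)^2\le1-J(q)^{4/\pi}\le1-J(q)^{4/3}$ for $q\in[0,1]$. By Jensen's inequality,

$$
\operatorname{avg}_{W_\ell}(2p^{\rm out}-1)^2\le1-s_\ell^{4/3}. \tag{10}
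$$

Finally, $t_\ell^2\le\operatorname{avg}_{L_\ell}(2p^{\rm out}-1)^2$. Combine (9) and (10) with weights $1/5$ and $4/5$. □

### A.5 The Layer Inequality

*Proof of Lemma 4.4.* All decimals in this proof are exact. Write $\Psi=\Psi_h$ and $c=(1-h)/2\in[0.45,0.4625]$. Set

$$
g(s):=1-\sqrt{1-0.8s^{4/3}}\ \ge\ 0.4s^{4/3}.
$$

**Step 1: $ts\le\Psi(t)+g(s)$.** Suppose first that $t\le0.6$. We show that

$$
ts-\tfrac38t^2\le g(s). \tag{11}
$$

If $s\le0.45$, then $s^2\le0.6^3$, and so

$$
ts-\tfrac38t^2\le\tfrac23s^2\le0.4s^{4/3}\le g(s).
$$

If $s\ge0.45$, the left side of (11) is nondecreasing in $t$ on $[0,0.6]$. It is therefore at most $0.6s-0.135$. The tangent to $s^{4/3}$ at $s=0.9^3$ gives $s^{4/3}\ge1.2s-0.2187$. Consequently,

$$
(1.135-0.6s)^2-(1-0.8s^{4/3})\ge0.36s^2-0.402s+0.113265>0,
$$

since the discriminant is $0.161604-0.1631016<0$. As $1.135-0.6s>0$, this yields $0.6s-0.135\le g(s)$ and proves (11).

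For $t\ge0.6$, applying (11) at $0.6$ gives

$$
ts\le0.6s+(t-0.6)\le g(s)+t-0.465\le g(s)+t-c.
$$

This completes Step 1.

**Step 2: the two branches of $\Psi(r)$.** Since $(1+h)/2=1-c=h+c$, we must prove

$$
ts+ha+\Psi(r)\le\Psi(t)+1-c.
$$

Suppose $\Psi(r)=r-c$. The square root has derivative at least $1/2$ on $(0,1]$, so

$$
r\le\sqrt{1-0.8s^{4/3}}-0.1a\le1-g(s)-ha.
$$

The claim now follows from Step 1.

Suppose instead that $\Psi(r)=\frac38r^2$. Using $h\ge0.075$ and $1-s^{4/3}\le\frac43(1-s)$, we get

$$
ha+\tfrac38r^2\le ha+0.075(1-a)+0.3(1-s^{4/3})\le h+0.4(1-s).
$$

Therefore

$$
ts+ha+\Psi(r)\le h+\max\{t,0.4\}\le h+c+\Psi(t).
$$

The last step uses $\Psi(t)\ge\max\{t-c,0\}$ and $c\ge0.4$. □

### A.6 Values of the Links

Fix an outcome from Lemma 4.2. By property (c), step 3 changes every value of $\mathcal E$ by at most $2\eta\Lambda$. We may therefore evaluate the links before deletion. From now on, all implied constants are absolute. Primed statistics refer to the profile $p'$.

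**Product links.** Define

$$
\Pi(\alpha,\xi;\alpha',\xi'):=\frac1{80}\sum_{\ell=1}^k\big(8\alpha_\ell\alpha'_\ell+4\xi\alpha'_\ell+4\xi'\alpha_\ell-\xi\xi'\big). \tag{12}
$$

Apply property (b) to both terms of (2). Up to a total error $\mathcal O(k\eta\Lambda)$:

- the link within $Q_\ell$ contributes $\frac\Lambda{10}\alpha_\ell\alpha'_\ell$;
- the link between $Q_\ell$ and $O$ contributes $\frac\Lambda{20}(\xi\alpha'_\ell+\xi'\alpha_\ell)$;
- the negated link contributes $-\frac{k\Lambda}{80}\xi\xi'$.

Thus all product links together contribute

$$
\Lambda\big(\Pi+\mathcal O(k\eta)\big). \tag{13}
$$

**Relay links.** For $x\in[0,1]^{L_{\ell-1}}$ and $z\in[0,1]^{W_\ell}$, put

$$
\mathcal R_\ell(x,z):=\sqrt{2d_\ell}\sum_{w\in W_\ell}\phi_w(x)z_w.
$$

The $\ell$-th relay link contributes $\mathcal R_\ell(p^{\rm out},p'^{\,\rm in})+\mathcal R_\ell(p'^{\,\rm out},p^{\rm in})$, with the first arguments restricted to $L_{\ell-1}$ and the second to $W_\ell$. The definition of $d_\ell$, together with (7) and $R^2\ge1/\eta$, gives

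$$
\Lambda\le\frac{|W_\ell|\sqrt{2d_\ell}}{2\sqrt{2\pi}}\le(1+\eta)\Lambda. \tag{14}
$$

**Lemma A.1 (One relay cell).** *Let $C\subseteq W_\ell$ be a cell. Every $z\in[0,1]^C$ with mean $q$ satisfies*

$$
\big|\operatorname{avg}_{w\in C}\phi_w(x)z_w\big|\le\frac{\operatorname{sd}(x)J(q)}{\sqrt{2\pi}}+D_C(x). \tag{15}
$$

*If $z$ indicates $N/2$ vertices with the largest fields, then*

$$
\operatorname{avg}_{w\in C}\phi_w(x)z_w\ge\frac{\operatorname{sd}(x)}{\sqrt{2\pi}}-D_C(x). \tag{16}
$$

*Proof.* For every real $\tau$,

$$
\operatorname{avg}_C(\phi z)\le\operatorname{avg}_C(\phi-\tau)_++\tau q.
$$

Equality holds when $z$ indicates the top half and $\tau$ is a median.

The map $\phi\mapsto(\phi-\tau)_+$ is 1-Lipschitz. Replacing the empirical distribution by that of $Y\sim\mathcal N(0,\operatorname{sd}(x)^2)$ therefore changes the right side by at most $D_C(x)$, for every $\tau$. Moreover,

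$$
\inf_\tau\big\{\mathbb E(Y-\tau)_++\tau q\big\}=\frac{\operatorname{sd}(x)J(q)}{\sqrt{2\pi}}.
$$

For $0<q<1$ the infimum is attained at $\tau=\operatorname{sd}(x)\Phi^{-1}(1-q)$. For $q\in\{0,1\}$ it equals zero.

This proves (16) and the upper bound in (15). The same argument applied to $-\phi$ gives the lower bound in (15), because $Y$ is symmetric. □

Now let $p$ and $p'$ be soft. On each cell, $p^{\rm in}$ is the average of $N$ vectors in $[0,1]^C$ whose means are the entries of $p^{\rm out}$. Apply (15) to each of these vectors, with $x=p'^{\,\rm out}|_{L_{\ell-1}}$, and average over the cells. Property (a) and (14) give

$$
|\mathcal R_\ell(p'^{\,\rm out},p^{\rm in})|\le\Lambda\big(t'_{\ell-1}s_\ell+\mathcal O(\eta)\big). \tag{17}
$$

The same bound holds with $p$ and $p'$ exchanged.

### A.7 The Separation

*Proof of Theorem 4.5.*

**Every permutation has a large cut.** Fix a cell-preserving permutation $\sigma$. On any cell, we may prescribe the input component of a $\sigma$-profile to be the indicator of any subset. The output component then indicates a subset of the same size.

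Build a $\sigma$-profile $p$ as follows.

1. On $O$, select the vertices with $\omega_v=1$.
2. On $L_0$, select any half of each cell.
3. For $\ell=1,\dots,k$ in order, prescribe $p^{\rm in}$ on $L_\ell$. In each signal cell, select the vertices with $\omega_v=1$. In each relay cell, select $N/2$ vertices with the largest fields $\phi_w(p^{\rm out}|_{L_{\ell-1}})$.

Exactly half of each layer is selected, so $\operatorname{sd}(p^{\rm out}|_{L_\ell})=1/2$ regardless of $\sigma$. Also $\xi=1$ and $\alpha_\ell=1$ for $\ell\ge1$.

Take $p'=p$. By (16), property (a) and (14), each relay link contributes at least $\Lambda(2-\mathcal O(\eta))$. By (12), $\Pi=15k/80$. Hence

$$
\frac{\mathcal E(p,p)}{k\Lambda}\ge2+\frac{15}{80}-\mathcal O(\eta),
$$

which is the first bound in (6).

**The soft assignment has only small cuts.** Let $p,p'$ be soft. By (13) and (17),

$$
\frac{|\mathcal E(p,p')|}{\Lambda}\le\sum_{\ell=1}^k\big(t'_{\ell-1}s_\ell+t_{\ell-1}s'_\ell\big)+|\Pi|+\mathcal O(k\eta). \tag{18}
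$$

Write $a_\ell=|\alpha_\ell|$, $a'_\ell=|\alpha'_\ell|$, and $\Sigma=\sum_{\ell=1}^k(a_\ell+a'_\ell)$.

By Lemma 4.3, we may apply Lemma 4.4 with $(a,s,t,r)=(a_\ell,s_\ell,t'_{\ell-1},t_\ell)$, and also with $(a'_\ell,s'_\ell,t_{\ell-1},t'_\ell)$. Sum these inequalities over $\ell$. The potentials telescope, and $0\le\Psi_h\le1$. For every $h\in[3/40,1/10]$, we obtain

$$
\sum_{\ell=1}^k\big(t'_{\ell-1}s_\ell+t_{\ell-1}s'_\ell\big)+h\Sigma\le(1+h)k+2. \tag{19}
$$

We next show that

$$
|\Pi|\le\max\Big\{\frac\Sigma{10}-\frac k{80},\ \frac{3\Sigma}{40}+\frac k{80}\Big\}. \tag{20}
$$

Negating $\xi'$ and all the $\alpha'_\ell$ negates $\Pi$ and preserves $\Sigma$. It therefore suffices to bound $\Pi$ from above. Since $\Pi$ is affine in each of $\xi$ and $\xi'$, we may also assume $\xi,\xi'\in\{\pm1\}$.

If $\xi'=\xi$, the inequality $2a_\ell a'_\ell\le a_\ell+a'_\ell$ bounds the $\ell$-th summand in (12) by $8(a_\ell+a'_\ell)-1$. This gives the first term of (20).

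If $\xi'=-\xi$, that summand is at most

$$
8\alpha_\ell\alpha'_\ell+4|\alpha_\ell-\alpha'_\ell|+1\le4(a_\ell+a'_\ell)+1.
$$

This inequality is immediate when $\alpha_\ell\alpha'_\ell\le0$. Otherwise it follows from $a_\ell a'_\ell\le\min\{a_\ell,a'_\ell\}$. Thus $\Pi\le\Sigma/20+k/80$, which is at most the second term of (20).

Use (19) with $h=1/10$ if the first term of (20) is the larger, and with $h=3/40$ otherwise. Since

$$
1+\frac1{10}-\frac1{80}=1+\frac3{40}+\frac1{80}=\frac{87}{80},
$$

inequality (18) gives the second bound in (6).

**Choice of parameters.** Given $0<\rho<175/87$, choose $k$ large and $\eta$ small. Then (6) gives $v_{\rm perm}>\rho\,v_{\rm soft}$. For every sufficiently large $n$, Lemma 3.1 supplies simple graphs with

$$
n^2\hat\delta_\square(G,H)=v_{\rm perm}>\rho\,v_{\rm soft}\ge\rho\,n^2\delta_\square(G,H).\qquad\square
$$

### A.8 Finite Sinkhorn Outputs and Blow-ups

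*Proof of Corollary 4.6.* Take the graphs just constructed and their cell-uniform assignment $X$. They satisfy $\min_Pf_\square(P)>\rho f_\square(X)$.

(a) Put $X_\epsilon=(1-\epsilon)X+\epsilon\mathbf 1\mathbf 1^\top/n$. Since $f_\square$ is continuous, the strict inequality also holds for $X_\epsilon$ when $\epsilon>0$ is small. This matrix is positive and doubly stochastic, so row and column normalization both fix it. Its entrywise logarithm $Z$ is finite and satisfies $\mathcal S_K(Z)=X_\epsilon$ for every $K\ge1$.

(b) Every cell has size $1$ or $N$, so $NX$ is an integer matrix with all row and column sums equal to $N$. Choose a bijection between the blow-ups that sends exactly $NX_{iu}$ copies of $i$ to copies of $u$.

A set of vertices of $G[N]$ defines a test $y$, where $y_{iu}$ is the fraction of these $NX_{iu}$ copies that it contains, and $y_{iu}=0$ when $X_{iu}=0$. Every rectangle of the blown-up difference matrix therefore has sum equal to $N^2$ times a sum in (1). Hence

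$$
\hat\delta_\square(G[N],H[N])\le n^{-2}f_\square(X)<\hat\delta_\square(G,H)/\rho.\qquad\square
$$
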